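# An Elementary Proof of the Sample Complexity Bound for Quantum Boltzmann Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coopmans and Benedetti showed that stochastic gradient descent trains a fully visible quantum Boltzmann machine with polynomially many Gibbs states. Their proof combines quantum belief propagation, a general convergence theorem and shadow tomography. We give a one-page proof that uses none of these and relies on no quoted theorem beyond basic calculus, linear algebra and probability. The idea is to measure each step in the $\ell_1$ norm, in which estimating one random term of the Hamiltonian obeys the same bound as estimating all of them. We obtain the same number of iterations, constant included. Each iteration needs only $\lceil\kappa^{-2}\rceil$ Gibbs states at precision $\kappa$, and no subroutine can fail. We also show that the learning rate in the original statement needs $\epsilon^2$ in place of $\epsilon$.

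## Introduction

Generative models learn to reproduce the statistics of a data set. When the model is a quantum state, its own statistics can only be estimated from measurements, and every measurement consumes a copy of the state. The number of copies needed for training is therefore a basic measure of cost in quantum machine learning.

For the quantum Boltzmann machine (QBM) [1, 2] without hidden units, Coopmans and Benedetti [3, Theorem 1] proved that this number is polynomial. Their argument has three stages. They express the Hessian of the relative entropy through quantum belief propagation [4], and bound it with Gershgorin's theorem. They insert the resulting smoothness constant into a convergence theorem for stochastic gradient descent (SGD) due to Khaled and Richtárik [5]. Finally, they estimate the whole gradient with the shadow tomography protocol of Huang, Kueng and Preskill [6], which rests on Bell measurements and gentle collective measurements.

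Here we prove the theorem from scratch. The first stage becomes a short trace inequality, which follows from convexity of the scalar exponential. The second becomes a telescoping sum. The third disappears, because it is enough to measure one randomly chosen term per iteration. An analysis based on the Euclidean smoothness constant would pay for this random choice with a factor $m$, the number of terms, in the number of iterations. In the $\ell_1$ norm it costs nothing.

The ingredients are not new. The trace inequality is the smoothness of $\log\operatorname{Tr}\exp$ in the operator norm. It was proved by Nesterov [7] and is known in statistical mechanics as a bound on the Duhamel two-point function [8]. We derive it by expanding in two eigenbases, as in the usual proof of Klein's inequality [9]. The telescoping argument is that of Ghadimi and Lan [10]. Random coordinate descent was analyzed by Nesterov [11], and randomly sampled gradient components were used for parameterized circuits by Harrow and Napp [12] and by Ding et al. [13]. Our contribution is to observe that these elementary ideas give the full bound of Ref. [3], for arbitrary Pauli terms, without tomography.

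Related work treats other objectives or other algorithms. Patel et al. [14] bound Hessian entries to analyze energy minimization with QBMs. Mirsohi [15] studies projected SGD on a box with a biased Gibbs sampler, and obtains a bound that depends on the size of the box. Multiplicative weights methods [16] look for a badly matched expectation value at each step. Senge [17] reports such a method, in the form of greedy coordinate descent, which for local terms needs fewer Gibbs states than either Ref. [3] or this paper. The greedy choice requires estimates as accurate as the target precision, whereas the theorem proved here allows much noisier ones.

## Methods

We use the setting of Ref. [3]. The *target* is an $n$-qubit density matrix $\eta$, known through a classical data set. Given Pauli operators $H_1,\dots,H_m$, the *model* is the Gibbs state

$$
\rho_\theta=\frac{e^{\mathcal H_\theta}}{\operatorname{Tr}e^{\mathcal H_\theta}},\qquad \mathcal H_\theta=\sum_{i=1}^m\theta_iH_i,\qquad\theta\in\mathbb R^m .
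$$

We write $\langle H\rangle_\rho=\operatorname{Tr}[\rho H]$ and use natural logarithms. The symbol $\|\cdot\|$ is the operator norm, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual vector norms. The errors of the model are

$$
g_i(\theta)=\langle H_i\rangle_{\rho_\theta}-\langle H_i\rangle_\eta .
$$

**Definition 1 (QBM learning problem [3]).** For a given $\epsilon>0$, output parameters $\theta$ that satisfy $\max_i|g_i(\theta)|\le\epsilon$ with high probability.

The vector $g$ is the gradient of the quantum relative entropy

$$
f(\theta)=S(\eta\|\rho_\theta)=\operatorname{Tr}[\eta\log\eta]-\langle\mathcal H_\theta\rangle_\eta+\log\operatorname{Tr}e^{\mathcal H_\theta}. \tag{1}
$$

For an initial point $\theta^0$ we set $\delta_0=f(\theta^0)-\inf f$, which is finite because $f\ge0$. When an optimal model exists, this is the quantity $\delta_0$ of Ref. [3]. We do not need one to exist.

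SGD with learning rate $\gamma$ is the iteration

$$
\theta^{t+1}=\theta^t-\gamma\hat g^t,
$$

where $\hat g^t$ is an unbiased estimate of $g(\theta^t)$. Let $\mathbb E_t$ denote expectation conditioned on the history up to $\theta^t$. An estimate of an expectation value has *precision* $\kappa$ if, given that history, it is unbiased and has variance at most $\kappa^2$. This includes the case considered in Ref. [3], an unbiased estimate whose error is at most $\kappa$.

Take an estimate of $\langle H_i\rangle_{\rho_{\theta^t}}$ with precision $\kappa$, and subtract an independent mini-batch estimate of $\langle H_i\rangle_\eta$ with precision $\xi$. The difference $d_i$ satisfies

$$
\mathbb E_t\,d_i=g_i(\theta^t),\qquad \mathbb E_t\,d_i^2\le g_i(\theta^t)^2+\nu,\qquad\text{where }\nu=\kappa^2+\xi^2. \tag{2}
$$

We consider two stochastic gradients.

- The **full estimator** is $\hat g^t=(d_1,\dots,d_m)$, as in Ref. [3]. Its entries may be correlated in any way.
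- The **single-term estimator** draws a fresh uniform index $I\in\{1,\dots,m\}$ and obtains only $d_I$. It returns $\hat g^t=m\,d_I\,e_I$, where $e_I$ is the $I$th standard basis vector.

## Results

### Sample complexity

**Theorem 1 (QBM training).** *Let $H_1,\dots,H_m$ be $n$-qubit Pauli operators, and let the target $\eta$ and the initial point $\theta^0$ be arbitrary. Let $\kappa,\epsilon>0$ and $\xi\ge0$ satisfy $\kappa^2+\xi^2\ge\epsilon/(2m)$. Run SGD with either estimator, with the learning rate $\gamma$ and any positive integer number of iterations $T$ given by*

$$
\gamma=\frac{\epsilon^2}{4m^2(\kappa^2+\xi^2)},\qquad T\ge\frac{48\,\delta_0\,m^2(\kappa^2+\xi^2)}{\epsilon^4}. \tag{3}
$$

*Then*

$$
\min_{t=1,\dots,T}\ \mathbb E\max_i\big|\langle H_i\rangle_{\rho_{\theta^t}}-\langle H_i\rangle_\eta\big|\le\epsilon. \tag{4}
$$

*With the single-term estimator, iteration $t$ can be carried out, with no possibility of failure, from*

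$$
N=\lceil 1/\kappa^2\rceil \tag{5}
$$

*preparations of $\rho_{\theta^t}$.*

The complete proof is in Supplementary Notes 1 and 2. It consists of two inequalities,

$$
f(\theta+v)\le f(\theta)+g(\theta)\cdot v+\tfrac12\|v\|_1^2,\qquad 
\mathbb E_t\|\hat g^t\|_1^2\le m\|g(\theta^t)\|_2^2+m^2\nu,
$$

and a sum over $t$. It uses only $\|H_i\|\le1$, so it applies to any Hermitian terms of norm at most one.

The proof bounds the mean squared error of a uniformly chosen iterate by $\epsilon^2$. By Markov's inequality, that iterate solves the problem of Definition 1 to precision $\epsilon/\sqrt p$ with probability at least $1-p$.

### Comparison with the original statement

The hypotheses and the number of iterations in Theorem 1 are those of Ref. [3]. The conclusion is slightly stronger, since the maximum over $i$ is inside the expectation. There are two further differences.

The first is the number of Gibbs states. Ref. [3] allows

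$$
\mathcal O\!\left(\frac1{\kappa^4}\log\frac{m}{1-\lambda^{1/T}}\right) \tag{6}
$$

preparations per iteration, where $\lambda$ is the probability that no call to the tomography protocol fails. In the relevant range $\kappa\le1$, Eq. (5) is within this budget and achieves $\lambda=1$.

The bound (6) comes from Ref. [6, Theorem 2]: any $m$ Pauli expectations can be estimated to error $\kappa$, with probability at least $1-\delta$, from $\mathcal O(\kappa^{-4}\log(m/\delta))$ copies. Ref. [3] sets $\delta=1-\lambda^{1/T}$ and assumes that the estimates are unbiased. Under that assumption, its algorithm is the full-estimator case of Theorem 1. The assumption is not automatic, however. In Supplementary Note 3 we show that unbiased estimation of all $m$ expectations can require $\sqrt m/\kappa$ copies. The single-term estimator is unbiased by construction.

The second difference is a necessary correction. The learning rate printed in Ref. [3] is

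$$
\gamma'=\frac{\epsilon}{4m^2(\kappa^2+\xi^2)}, \tag{7}
$$

with $\epsilon$ where Eq. (3) has $\epsilon^2$. The exponent is inherited from Corollary 1 in the arXiv version of Ref. [5]. With the rate $\gamma'$ the statement is false, already for one qubit. Supplementary Note 3 gives the counterexample. It also shows that our proof gives error at most $\sqrt\epsilon$ at the rate $\gamma'$ when $\epsilon\le1$, and that this is optimal up to a constant factor.

## Conclusions

The polynomial sample complexity of QBM learning follows from one trace inequality and one second-moment calculation. The training procedure is equally simple: pick a term at random, measure it on $\lceil\kappa^{-2}\rceil$ separate Gibbs states, and move its coefficient against the observed error. No locality assumption or quantum memory is needed.

We have not tried to improve the dependence of $T$ on $m$ and $\epsilon$. The proof does not use the convexity of $f$, so there may be room to do so. Like Ref. [3], we count Gibbs states and make no claim about the time needed to prepare them.

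---

# Supplementary Information

## SUPPLEMENTARY NOTE 1: A TRACE INEQUALITY

The following known inequality [7] is the only step of the proof in which non-commutativity plays a role.

**Lemma 1.** *For Hermitian matrices $A$ and $V$,*

$$
\log\operatorname{Tr}e^{A+V}\le\log\operatorname{Tr}e^{A}+\frac{\operatorname{Tr}[Ve^A]}{\operatorname{Tr}e^A}+\frac12\|V\|^2 .
$$

*Proof.* Let $Z(s)=\operatorname{Tr}e^{A+sV}$, a smooth positive function. Differentiating the power series and using cyclicity of the trace gives $Z'(s)=\operatorname{Tr}[Ve^{A+sV}]$.

Fix $r\ne s$. Take orthonormal eigenbases $|u_j\rangle$ of $A+rV$ and $|w_k\rangle$ of $A+sV$, with eigenvalues $a_j$ and $b_k$. Put $V_{jk}=\langle u_j|V|w_k\rangle$, so that $(b_k-a_j)\langle u_j|w_k\rangle=(s-r)V_{jk}$. Let $\ell_{jk}=\int_0^1e^{(1-x)a_j+xb_k}dx$, so that $e^{b_k}-e^{a_j}=\ell_{jk}(b_k-a_j)$. Then

$$
\langle u_j|\big(e^{A+sV}-e^{A+rV}\big)|w_k\rangle=(e^{b_k}-e^{a_j})\langle u_j|w_k\rangle=(s-r)\,\ell_{jk}V_{jk}.
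$$

Multiply by $\langle w_k|V|u_j\rangle/(s-r)$ and sum over $j$ and $k$:

$$
\frac{Z'(s)-Z'(r)}{s-r}=\sum_{j,k}\ell_{jk}|V_{jk}|^2\le\sum_{j,k}\frac{e^{a_j}+e^{b_k}}2|V_{jk}|^2\le\frac{Z(r)+Z(s)}2\,\|V\|^2 .
$$

The first inequality is convexity of the exponential. The second holds because $\sum_k|V_{jk}|^2=\langle u_j|V^2|u_j\rangle\le\|V\|^2$, and likewise for the sum over $j$.

Letting $r\to s$ gives $Z''\le\|V\|^2Z$, and hence $(\log Z)''\le Z''/Z\le\|V\|^2$. Taylor's theorem on $[0,1]$ finishes the proof. ∎

## SUPPLEMENTARY NOTE 2: CONVERGENCE OF SGD

### Proof of Theorem 1

Since $|g_i|\le2$, Eq. (4) is trivial for $\epsilon>2$. So assume $\epsilon\le2$. The hypothesis $\nu\ge\epsilon/(2m)$ then gives $\gamma m=\epsilon^2/(4m\nu)\le\epsilon/2\le1$.

Apply Lemma 1 to Eq. (1) with $A=\mathcal H_\theta$ and $V=\sum_iv_iH_i$. As $\|V\|\le\|v\|_1$, we get

$$
f(\theta+v)\le f(\theta)+g(\theta)\cdot v+\tfrac12\|v\|_1^2\qquad\text{for all }\theta,v\in\mathbb R^m. \tag{8}
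$$

Write $g^t=g(\theta^t)$. By Eq. (2), both estimators satisfy

$$
\mathbb E_t\,\hat g^t=g^t,\qquad\mathbb E_t\|\hat g^t\|_1^2\le m\sum_{i=1}^m\mathbb E_t\,d_i^2\le m\|g^t\|_2^2+m^2\nu. \tag{9}
$$

For the full estimator, the first inequality is Cauchy–Schwarz. For the single-term estimator it is an equality, because the vector $m\,d_ie_i$ is chosen with probability $1/m$.

Put $v=-\gamma\hat g^t$ in Eq. (8), and use Eq. (9) and $\gamma m\le1$:

$$
\begin{aligned}
\mathbb E_tf(\theta^{t+1})&\le f(\theta^t)-\gamma\|g^t\|_2^2+\frac{\gamma^2}2\big(m\|g^t\|_2^2+m^2\nu\big)\\
&\le f(\theta^t)-\frac\gamma2\|g^t\|_2^2+\frac{\gamma^2m^2\nu}2 .
\end{aligned}
$$

Take expectations and sum over $t=0,\dots,T$, the last step being needed only in the analysis. The values of $f$ telescope, and $f(\theta^0)-\mathbb Ef(\theta^{T+1})\le\delta_0$. Dropping the term $\|g^0\|_2^2$ and using $T+1\le2T$, we obtain

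$$
\frac1T\sum_{t=1}^T\mathbb E\|g^t\|_2^2\le\frac{2\delta_0}{\gamma T}+2\gamma m^2\nu. \tag{10}
$$

By Eq. (3), the right side is at most $\epsilon^2/6+\epsilon^2/2<\epsilon^2$. Some $t\in\{1,\dots,T\}$ therefore has

$$
\mathbb E\max_i|g_i^t|\le\big(\mathbb E\|g^t\|_2^2\big)^{1/2}\le\epsilon,
$$

which is Eq. (4).

It remains to count Gibbs states. The single-term estimator needs only an estimate of $\langle H_I\rangle_{\rho_{\theta^t}}$. Measure $H_I$ on $N=\lceil\kappa^{-2}\rceil$ independent copies of $\rho_{\theta^t}$ and average the outcomes. They lie in $[-1,1]$, so the average is unbiased and has variance at most $1/N\le\kappa^2$. Thus Eq. (2) holds without conditioning on any success event. ∎

## SUPPLEMENTARY NOTE 3: THE ORIGINAL LEARNING RATE AND ESTIMATOR

This note justifies the two remarks made when comparing Theorem 1 with Ref. [3]. It is not used in the proof.

### The learning rate

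The derivation of Eq. (10) is valid for every learning rate at most $1/m$. The rate $\gamma'$ of Eq. (7) is at most $1/(2m)$. With $T$ as in Eq. (3), it therefore gives mean squared error at most $\epsilon^3/6+\epsilon/2$, and hence expected error at most $\sqrt\epsilon$ for $\epsilon\le1$. The order $\sqrt\epsilon$ cannot be improved.

**Lemma 2.** *Let $n=m=1$, $H_1=\sigma^z$ and $\eta=\mathbb I/2$. Let $0<\epsilon\le1/100$ and $\kappa=\xi=\sqrt\epsilon/2$, so that $\kappa^2+\xi^2=\epsilon/(2m)$. Suppose each data estimate equals $\pm\xi$ with an independent fair sign. Then, for any initial point and any model estimates, SGD with the rate $\gamma'$ satisfies*

$$
\mathbb E|g_1(\theta^t)|\ge\sqrt\epsilon/9>\epsilon\qquad\text{for all }t\ge1 .
$$

*Proof.* Here $g_1(\theta)=\tanh\theta$ and $\gamma'=1/2$. Condition on everything that determines $\theta^t$ except the last sign. Then $\theta^t$ takes two equally likely values at distance $\xi$ from each other. One of them has modulus at least $\xi/2=\sqrt\epsilon/4$. Hence $\mathbb E|g_1(\theta^t)|\ge\frac12\tanh(\sqrt\epsilon/4)\ge\sqrt\epsilon/9$, since $\tanh x\ge8x/9$ on $[0,1/40]$. ∎

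These data estimates are unbiased and have error at most $\xi$, so they meet the assumptions of Ref. [3]. For $\epsilon=1/100$, they arise by choosing at random between two mini-batches of 40 bits that contain 19 and 21 ones.

### Unbiased estimation of all terms

The next argument is of Cramér–Rao type, in the spirit of Ref. [18]. It uses pairwise anticommuting Pauli operators, which exist whenever $m\le2n+1$ and are a standard hard case for tomography [19].

**Lemma 3.** *Let $H_1,\dots,H_m$ be pairwise anticommuting Pauli operators, with $m\ge2$. Let $\{M_y\}$ be a measurement with finitely many outcomes on $N$ copies of a state, and let $h(y)\in\mathbb R^m$ be its output. Suppose that, for every state $\rho$, each $h_i$ has mean $\langle H_i\rangle_\rho$ and variance at most $\kappa^2$. Then $N\ge\sqrt m/\kappa$.*

*Proof.* Let $K_i$ be the sum of $H_i$ over the $N$ copies. On the state $(\mathbb I+xH_i)/2^n$, the mean of $h_i$ is $x$. Differentiating at $x=0$ gives

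$$
1=2^{-nN}\sum_yh_i(y)\operatorname{Tr}[M_yK_i].
$$

Anticommutation gives $(\sum_ih_iH_i)^2=\|h\|_2^2\,\mathbb I$, so $\|\sum_ih_iK_i\|\le N\|h\|_2$. Summing the previous display over $i$ yields

$$
m\le N\sum_y2^{-nN}\operatorname{Tr}[M_y]\,\|h(y)\|_2=N\,\mathbb E\|h\|_2\le N\kappa\sqrt m .
$$

The expectation is taken in the maximally mixed state, where each $h_i$ has mean zero and hence $\mathbb Eh_i^2\le\kappa^2$. ∎
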